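# The Price of Client Sampling in Fair Federated Learning: Tight Variance Bounds for Memoryless Loss-Based Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair federated learning methods give more weight to clients with large losses, aiming for a smaller variance of client losses than FedAvg achieves. Wang et al. state such a guarantee for entropy-based (softmax) aggregation. We determine how much of it can hold. In our setting, each round samples $n$ of $m$ clients uniformly, and the server forms probability weights from the current losses of those clients alone. Losses are strongly convex, with no a priori restriction on their range. The *inflation* of a rule is the worst-case ratio of the variance at an equilibrium of its expected gradient update to the variance at the FedAvg solution.

Softmax aggregation has inflation $\Theta(mn)$ at every temperature. Among rules that differ from FedAvg in expectation, the optimal inflation is $\Theta(m/n)$ when the weights are monotone in the loss, and $\Theta(1+m/n^2)$ without this requirement. For these rules, a constant-factor guarantee is therefore possible exactly when $n=\Omega(\sqrt m)$, and the exact guarantee is impossible for $n\le m-2$. Finally, if a fraction $\varepsilon\le 4/9$ of the reweighting must survive averaging over cohorts, the optimal inflation is $\Theta\big(1+m/(n\min\{n,\log(e/\varepsilon)\})\big)$.

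## 1 Introduction

Federated learning trains one model for many clients while contacting only a small cohort in each round [2]. The model that minimizes the average loss may serve these clients very unevenly. A standard measure of this unfairness is the variance of the client losses [3], and a standard remedy is to upweight the sampled clients whose losses are high.

FedEBA+, proposed by Wang, Wang, Shi, Karimireddy and Tang [1], does so with a softmax of the losses in the sampled cohort. Its fairness theorem [1, Theorem 5.4] asserts that the resulting variance is at most that of FedAvg, both in a regression model and in a strongly convex model with an outlier. A guarantee of this kind would let one adopt a fairness mechanism without risk of making fairness worse. We ask how far it extends, for softmax or for any other way of turning a cohort's losses into aggregation weights.

The answer depends on the cohort size. We show that the guarantee holds exactly when the weights, averaged over cohorts, are a nondecreasing affine function of the losses. Since weights are bounded, the slope must shrink when one client has an extreme loss. Most cohorts do not contain that client. The few that do must cancel the reweighting performed by all the others, and polynomial approximation theory determines how well they can do it.

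**Our contributions are as follows.** All of them concern equilibria of memoryless, loss-based rules on strongly convex losses of unrestricted range, as defined in Section 3.

- We give an exact formula for the inflation of every rule. One-dimensional quadratic clients already give the worst case.
- We prove that softmax aggregation has inflation $\Theta(mn)$, and exactly $(m-1)^2$ under full participation. The comparison with FedAvg also fails in the regression model of [1].
- We prove that standardizing the losses within the cohort gives inflation at most $(m-1)/(n-1)$. This is optimal up to a constant among monotone rules other than FedAvg, and improves on softmax by a factor of order $n^2$.
- We prove that the optimum over all rules that differ from FedAvg in expectation is $\Theta(1+m/n^2)$. We also determine, up to constants, the tradeoff between inflation and the amount of reweighting that survives averaging.

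## 2 Related Work

**Variance guarantees.** The $q$-FFL objective with $q=1$ gives no larger variance than FedAvg [3]. For exponential tilting, Li et al. [4] prove a local variance-reduction statement about derivatives in the tilt. Variance penalties are studied in [7, 8], and their relation to $\chi^2$-robust optimization in [5]. These results concern objectives formed from the whole population. They contain the idea that affine weights are safe, which is the easy direction of our formula.

**Reweighting within a sample.** Levy et al. [6] bound the additive bias of mini-batch robust objectives. Our standardized rule is a version of their mini-batch $\chi^2$ estimator, and our contribution is its multiplicative guarantee and its optimality. Luo et al. [9] bound the sampling error of within-cohort softmax weights for minimax problems. Yang et al. [10] study the bias of within-group standardization in reinforcement learning. To our knowledge, earlier work neither determines the worst-case variance ratio of softmax nor bounds this ratio from below for all rules.

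**Techniques.** Our lower bound uses the polynomial method [11]. Lemma D.2 is a Markov-type inequality for polynomials with bounded coefficients, in the spirit of [12, 13]. Composing a Chebyshev-type polynomial with products over blocks is a device from degree–weight tradeoffs [13, 14]. Our accelerated rule was also inspired by quantum state preparation [15] and by the unbiased estimation of L-moments [16].

## 3 Preliminaries and Metrics

**Notation.** There are $m$ clients, and the cohort $S$ is a uniformly random subset of $[m]$ of size $n$, where $2\le n\le m$. Let $\mathbf 1_T$ be the indicator vector of $T$, let $u=\mathbf 1/m$, and let $u_S=\mathbf 1_S/n$. Norms are Euclidean unless marked, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

The projection $\Pi$ subtracts the mean of a vector. The projection $\Pi_S$ subtracts the mean over $S$ and sets the entries outside $S$ to zero. Since $\|\Pi_Sv\|^2=\frac1n\sum_{i<j\in S}(v_i-v_j)^2$,

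$$
\mathbb E\,\Pi_S=\rho\,\Pi,\qquad \rho:=\frac{n-1}{m-1}\in\Big[\frac n{2m},\frac nm\Big]. \tag{1}
$$

**Problem formulation.** An *instance* is a tuple $F=(F_1,\dots,F_m)$ of differentiable, strongly convex, real-valued losses on a Euclidean space. The *FedAvg solution* $\bar x$ minimizes $\sum_iF_i$.

A *rule* $P$ assigns to each cohort $S$ and each loss vector $\ell\in\mathbb R^m$ a probability vector $P_S(\ell)$ supported on $S$. This vector may depend only on $S$ and $(\ell_i)_{i\in S}$. A randomized rule is represented by its conditional mean. Put

$$
d_S(\ell)=P_S(\ell)-u_S,\qquad g(\ell)=\mathbb E\,d_S(\ell),\qquad q(\ell)=u+g(\ell).
$$

Thus $q(\ell)$ lists the expected weights. An *equilibrium* is a point $x$ with

$$
\sum_i q_i(F(x))\,\nabla F_i(x)=0 .
$$

A rule is *nontrivial* if $g\not\equiv0$. It is *monotone* if $\ell_i\le \ell_j$ implies $P_{S,i}(\ell)\le P_{S,j}(\ell)$ for $i,j\in S$. It is *shift-invariant* if adding a common constant to the losses does not change it. The entropy-based aggregation (EBA) of [1] is

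$$
P^{\rm EBA}_{S,i}(\ell)=\frac{e^{\ell_i/\tau}}{\sum_{j\in S}e^{\ell_j/\tau}},\qquad i\in S .
$$

**Metrics.** As in [1, 3], unfairness is measured by the variance $V(x)=\|\Pi F(x)\|^2/m$.

**Definition 3.1 (Inflation).** $\Gamma(P)$ is the least $C$ such that $V(x)\le C\,V(\bar x)$ for every instance and every equilibrium $x$. It is infinite if no such $C$ exists.

Clients whose losses differ by constants show that $\Gamma(P)\ge1$. The guarantee sought in [1] is $\Gamma(P)=1$.

**Definition 3.2 (Efficiency).** For a nontrivial rule, let $D=\sup_\ell\|g(\ell)\|$ and $H=\sup_{S,\ell}\|d_S(\ell)\|$. Its efficiency is $\operatorname{eff}(P)=D^2/(\rho H^2)$.

We have $\langle g,v\rangle=\mathbb E\langle d_S,\Pi_Sv\rangle$. By Cauchy–Schwarz and (1),

$$
\|g(\ell)\|^2\le\rho\,\mathbb E\|d_S(\ell)\|^2, \tag{2}
$$

so $\operatorname{eff}(P)\le1$. To interpret efficiency, note that $m\|g\|^2$ is the $\chi^2$-divergence of the expected weights from uniform. Meanwhile $1+n\|d_S\|^2$ is the factor by which the actual weights amplify the variance of i.i.d. gradient noise. Up to a factor of two, efficiency is the largest such divergence divided by the largest excess noise.

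## 4 Aggregation with Small Inflation

We first express inflation as an angle, and then give two rules that control this angle.

### 4.1 An exact formula

**Proposition 4.1.** *Let $1\le C<\infty$. A rule has $\Gamma(P)\le C$ if and only if*

$$
\langle g(\ell),\ell\rangle\ \ge\ C^{-1/2}\,\|g(\ell)\|\,\|\Pi\ell\|\qquad\text{for all }\ell\in\mathbb R^m. \tag{3}
$$

*If (3) fails at $\ell$, then some one-dimensional instance $F_i(x)=c_i+\frac12(x-w_i)^2$ has an equilibrium $x$ with $F(x)=\ell$ and $V(x)>C\,V(\bar x)>0$.*

The proof is in Appendix A. It follows that $\Gamma(P)=1$ exactly when $g(\ell)$ is a nonnegative multiple of $\Pi\ell$ for every nonconstant $\ell$. It also follows that replacing $P_S$ by $(1-\gamma)u_S+\gamma P_S$, with $0<\gamma\le1$, leaves the inflation unchanged. For shift-invariant rules, the hard instances can be taken to have nonnegative losses.

### 4.2 Standardized aggregation

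For any $\tau>0$, define

$$
P^{\rm std}_S(\ell)=u_S+\frac{\Pi_S\ell}{n\max\{\tau,\|\Pi_S\ell\|\}} .
$$

**Proposition 4.2.** *The rule $P^{\rm std}$ is monotone, with $\Gamma(P^{\rm std})\le\frac{m-1}{n-1}$ and $\operatorname{eff}(P^{\rm std})\ge\frac49$.*

The proof is in Appendix C.1.

### 4.3 Accelerated aggregation

To go below $m/n$, we rescale and clip all pairwise loss differences so that their mean square over the population equals a random number $Z$. A cohort cannot compute the required scale. It can, however, estimate the average outcome without bias if the survival function of $Z$ is a polynomial of low degree.

**Lemma 4.3.** *Let $r,b\ge1$ be integers, $k=3r-2$ and $s_0=1/(32br^2)$. There is a random variable $Z\in(0,1)$ with*

$$
\Pr(Z>s)=\sum_{j=1}^k c_j(1-s)^{bj}\qquad(0\le s\le1),
$$

*such that $W:=\sum_j|c_j|\le12^{3r}$, $\Pr(Z\ge s_0)\ge\frac12$ and $\mathbb EZ\le C_0s_0$, where $C_0=5632$.*

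**Algorithm 1 (the rule $P^{(r)}$).** Fix $\tau>0$ and an integer $1\le r\le n/6$. Let $b=\lfloor n/(6r)\rfloor$, and take $k,c_j,W$ from Lemma 4.3.

1. Draw $2(bk+1)\le n$ independent uniform labels from $[m]$. Map the distinct labels into $S$ by a uniformly random injection. Call the resulting clients $I_0,J_0,\dots,I_{bk},J_{bk}$, and put $\Delta_a=\ell_{I_a}-\ell_{J_a}$.
2. Compute
$$
X=\Delta_0\int_0^{1/\max\{\tau,|\Delta_0|\}}\ \sum_{j=1}^kc_j\prod_{a=1}^{bj}(1-\lambda^2\Delta_a^2)_+\ d\lambda .
$$
3. Return $P^{(r)}_S(\ell)=u_S+\frac1{2W}\,\mathbb E\big[X(e_{I_0}-e_{J_0})\,\big|\,S\big]$, where $e_i$ is the $i$-th basis vector.

**Proposition 4.4.** *$P^{(r)}$ is a rule, with $\Gamma(P^{(r)})=O\big(1+\frac m{nr}\big)$ and $\operatorname{eff}(P^{(r)})\ge e^{-25r}$.*

Lemma 4.3 and Proposition 4.4 are proved in Appendices C.2 and C.3. The rules $P^{\rm EBA}$, $P^{\rm std}$ and $P^{(r)}$ are continuous and shift-invariant, and each has exactly one equilibrium on every instance (Appendix E.1).

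## 5 Analysis of Variance Inflation

### 5.1 Inflation of entropy-based aggregation

**Theorem 5.1.** *For every temperature $\tau>0$:*

1. $\dfrac{(n-1)^2}{2n-1}(m-1)\le\Gamma(P^{\rm EBA})\le 2n(m-1)$.
2. *If $n=m$, then $\Gamma(P^{\rm EBA})=(m-1)^2$.*
3. *If $n=m\ge6$ is even, the supremum of $V(x)/V(\bar x)$ at equilibrium is at least $(m-2)^2/4$ already over planar instances $F_i(x)=c+\frac12\|x-w_i\|^2$, for any fixed common $c\ge0$.*

The proof is in Appendix B. The losses in part 3 are the population losses of the regression model in [1]. Hence the regression part of [1, Theorem 5.4] fails at equilibrium. Part 2 shows that the outlier assumption in its strongly convex part cannot be dropped.

**Remark 5.2 (Local steps and alignment).** These lower bounds extend to the full FedEBA+ update with exact local gradients. They hold for any number of local steps, any alignment parameter $\alpha\in[0,1)$ and any fair angle, in the limit of small local learning rate. See Appendix B.3.

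### 5.2 Optimal inflation over all rules

**Theorem 5.3.** *Let $2\le n\le m$, and let all infima range over nontrivial rules as defined in Section 3.*

1. *For every $0<\varepsilon\le4/9$,*
$$
\inf_{\operatorname{eff}(P)\ge\varepsilon}\Gamma(P)=\Theta\left(1+\frac{m}{n\,\min\{n,\ \log(e/\varepsilon)\}}\right).
$$
*In particular, $\inf_P\Gamma(P)=\Theta(1+m/n^2)$.*
2. $\inf_{P\text{ monotone}}\Gamma(P)=\Theta(m/n)$.
3. *If $n\le m-2$, every nontrivial rule has $\Gamma(P)>1$. If $n=m$, the rule $P^{\rm std}$ has inflation $1$.*

The proof is in Appendix D. The lower bounds assume neither continuity nor symmetry among clients. Part 1 shows that improving on the order $m/n$ by a large factor $r$ forces efficiency $e^{-\Omega(r)}$, and that the improvement is at most of order $n$.

**Remark 5.4 (Stability).** A general rule may have several equilibria, and the lower bounds exhibit one bad equilibrium. If the rule is locally Lipschitz, this equilibrium can be made asymptotically stable for the expected gradient flow (Appendix E.2).

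**Remark 5.5 (Range of the losses).** The lower bounds need large losses: $P^{\rm std}$ causes no inflation at an equilibrium with $\|\Pi F(x)\|\le\tau$. A polynomial range is enough at constant efficiency. If a rule reaches efficiency $\varepsilon$ on loss vectors with $\|\ell\|_\infty\le R$, then the lower bound in part 1 is witnessed at equilibria with $\|F(x)\|_\infty\le(10m)^{O(\log(e/\varepsilon))}R$ (Appendix E.3).

## 6 Numerical Comparison

The table evaluates Theorem 5.1 and Proposition 4.2. Its first two rows use population and cohort sizes from the experiments in [1]. The entries are proved bounds on worst-case inflation, and do not predict performance on those benchmarks.

| $m$ | $n$ | EBA, at least | EBA, at most | Standardized, at most |
|---|---|---|---|---|
| 100 | 10 | 422 | 1980 | 11 |
| 817 | 20 | 7553 | 32640 | 43 |
| 100 | 100 | 9801 | 9801 | 1 |

## 7 Conclusions, Limitations and Future Work

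For memoryless loss-based aggregation, the cohort size determines the best variance guarantee relative to FedAvg. Softmax gives a factor of order $mn$, the best monotone rule gives $m/n$, and the best nontrivial rule gives $1+m/n^2$.

Our lower bounds do not cover rules that keep statistics across rounds, use gradients to choose weights, or vary the total weight of a cohort. For rules that are not shift-invariant, the hard instances may have negative losses. The constants in Theorem 5.3 are large, and the accelerated rule serves to establish the limit rather than as a practical method. We leave open whether a nontrivial rule can have inflation exactly $1$ when $n=m-1$.

## Appendix A. Proof of Proposition 4.1

Assume (3). Let $x$ be an equilibrium, and put $\ell=F(x)$, $a=F(\bar x)$, $q=q(\ell)$ and $g=g(\ell)$. If $g=0$, then $x=\bar x$. Otherwise, since $x$ minimizes $\sum_iq_iF_i$ and $\bar x$ minimizes $\sum_iF_i$, we have $\langle q,\ell\rangle\le\langle q,a\rangle$ and $\langle u,a\rangle\le\langle u,\ell\rangle$. The entries of $g$ sum to zero, so

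$$
C^{-1/2}\|g\|\,\|\Pi\ell\|\le\langle g,\ell\rangle\le\langle g,a\rangle\le\|g\|\,\|\Pi a\|.
$$

Hence $V(x)\le CV(\bar x)$.

Now suppose that (3) fails at $\ell$. Then $g=g(\ell)$ and $\Pi\ell$ are nonzero. Put $t_0=\langle g,\ell\rangle/\|g\|^2$, and choose $t$ with

$$
\max\{0,t_0\}<t<\frac{\|\Pi\ell\|}{\sqrt C\,\|g\|}.
$$

Define

$$
\kappa=\|g\|\sqrt{t-t_0},\qquad v=\Pi\ell-tg,\qquad w=\kappa\mathbf 1+v/\kappa,\qquad F_i(x)=\ell_i-w_ix+\tfrac12x^2 .
$$

We have $\langle u,v\rangle=0$ and $\langle g,v\rangle=-\kappa^2$. Therefore $\langle q(\ell),w\rangle=0$, and $0$ is an equilibrium with $F(0)=\ell$. Also $\bar x=\langle u,w\rangle=\kappa$ and $\Pi F(\kappa)=\Pi\ell-v=tg$. Thus $V(0)/V(\bar x)=\|\Pi\ell\|^2/(t^2\|g\|^2)>C$. ∎

## Appendix B. Analysis of Entropy-Based Aggregation

Rescaling $\ell$ in (3) shows that the inflation does not depend on $\tau$. In B.1 we take $\tau=1$.

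### B.1 Upper bounds in Theorem 5.1

Let $\ell$ be nonconstant. Put $N=\|\Pi\ell\|$, $R=\max_i\ell_i-\min_i\ell_i\le\sqrt2N$ and $\beta=1-e^{-R}$. For $t\in[0,1]$, let $P^t$ be the softmax of $t\ell$ on $S$. Its entries on $S$ are at least $e^{-tR}/n$.

Taking $t=1$ shows that $d_S=\beta(p-u_S)$ for some probability vector $p$ on $S$. By (2),

$$
\|g\|^2\le\rho\beta^2\,\frac{n-1}n .
$$

The derivative of $\langle P^t,\ell\rangle$ is the variance of $\ell$ under $P^t$, which is at least $e^{-tR}\|\Pi_S\ell\|^2/n$. Integrating over $t$ and using (1) gives

$$
\langle g,\ell\rangle\ge\frac{\beta\rho N^2}{nR}\ge\frac{\beta\rho N}{\sqrt2\,n}.
$$

So (3) holds with $C=2n(n-1)/\rho=2n(m-1)$.

If $n=m$, sort $\ell$ in decreasing order. Both $g$ and $\Pi\ell$ are then nonnegative combinations of the vectors $v_j=\Pi\mathbf 1_{[j]}$, $1\le j<m$. For $i\le j$,

$$
\frac{\langle v_i,v_j\rangle}{\|v_i\|\|v_j\|}=\sqrt{\frac{i(m-j)}{j(m-i)}}\ge\frac1{m-1}.
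$$

Expanding $\langle g,\Pi\ell\rangle$ and applying the triangle inequality gives (3) with $C=(m-1)^2$.

### B.2 Lower bounds in Theorem 5.1

Take $\ell_i=-M^i$ and let $M\to\infty$. Then $q(\ell)\to q^*$, where $q^*_i=\Pr(\min S=i)$, and in particular $q_m^*=0$. The direction of $\Pi\ell$ tends to that of $-\Pi e_m$. Proposition 4.1 gives

$$
\Gamma\ge\frac{\|q^*-u\|^2\,\|\Pi e_m\|^2}{(1/m)^2}=(m-1)\big(m\|q^*\|^2-1\big).
$$

For $n=m$ this equals $(m-1)^2$. In general, let $S'$ be an independent copy of $S$. Permutation invariance gives the min-hash identity [17] in the following chain:

$$
\|q^*\|^2=\Pr(\min S=\min S')=\mathbb E\frac{|S\cap S'|}{|S\cup S'|}\ge\frac{\mathbb E|S\cap S'|}{2n-1}=\frac{n^2}{m(2n-1)}.
$$

This proves parts 1 and 2.

For part 3, take $\ell_{2j-1}=\ell_{2j}=-M^j$. Now $q\to(\frac12,\frac12,0,\dots,0)$, and the direction of $\Pi\ell$ tends to that of $-\Pi\mathbf 1_{\{m-1,m\}}$. Thus

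$$
\frac{\|g\|^2\|\Pi\ell\|^2}{\langle g,\ell\rangle^2}\longrightarrow\frac{\frac{m-2}{2m}\cdot\frac{2(m-2)}m}{(2/m)^2}=\frac{(m-2)^2}4 .
$$

In the instance of Appendix A, the two clients of each pair have the same $w_i$ and $c_i$. Add a common constant so that $c_i\ge c$ for all $i$. Replace the centers by $\big(w_i,\pm\sqrt{2(c_i-c)}\big)$, with opposite signs within each pair. The resulting planar losses agree with the original losses on the first axis. The second coordinates cancel within each pair, so the equilibrium, the FedAvg solution and both variances are preserved. ∎

### B.3 Proof of Remark 5.2

Consider Algorithm 1 of [1] with $K$ exact local steps of size $\eta_L$. To first order in $\eta_L$, its gradient-alignment branch weights $-\eta_L\nabla F_i(x)$ by $KP^{\rm EBA}_{S,i}$. Its model-alignment branch uses $(1-\alpha)KP^{\rm EBA}_{S,i}+\alpha/n$. Each is a positive multiple of $(1-\gamma)u_S+\gamma P_S^{\rm EBA}$ with $\gamma\in(0,1]$, so B.2 applies to each branch.

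If the fair angle is positive, add a large constant to all losses. Every cohort then uses the model-alignment branch near the equilibrium. If the fair angle is zero, every cohort uses the gradient-alignment branch there, because no cohort in B.2 has constant losses.

Near the equilibrium, the expected update divided by $\eta_L$ is therefore smooth in $(x,\eta_L)$. At $\eta_L=0$ it is a negative multiple of the gradient of the strongly convex function

$$
\frac{1-\gamma}m\sum_iF_i+\gamma\tau\,\mathbb E\log\sum_{i\in S}e^{F_i/\tau}.
$$

By the implicit function theorem, its zero persists for small $\eta_L$, and the variance at that zero converges to the equilibrium variance as $\eta_L\to0$. All clients have the same Hessian, so FedAvg with local steps still has fixed point $\bar x$. ∎

## Appendix C. Analysis of the Proposed Rules

### C.1 Proof of Proposition 4.2

Since $\|d_S\|\le1/n$, the weights are nonnegative. They are monotone by construction.

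Put $N=\|\Pi\ell\|$, so that $\|\Pi_S\ell\|\le N$. If $N\le\tau$, then (1) gives $g=\rho\Pi\ell/(n\tau)$, and (3) holds with $C=1$. If $N>\tau$, then

$$
\langle g,\ell\rangle\ge\frac{\mathbb E\|\Pi_S\ell\|^2}{nN}=\frac{\rho N}n,\qquad \|g\|\le\frac{\sqrt\rho}n ,
$$

by (1) and (2). So (3) holds with $C=1/\rho$.

For the efficiency, take $\ell=2\tau\mathbf 1_T$ with $|T|=\lfloor m/2\rfloor$. Then $\|\Pi_S\ell\|\le\tau\sqrt n$ and $N^2\ge8\tau^2m/9$. Hence $D\ge\langle g,\ell\rangle/N\ge\rho N/(\tau n^{3/2})$. Since $H\le1/n$, we obtain $\operatorname{eff}\ge\rho N^2/(n\tau^2)\ge4/9$. ∎

### C.2 Proof of Lemma 4.3

Write $t=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and let $T_r$ be the Chebyshev polynomial of degree $r$. The Jackson-type kernel

$$
\mathcal K(t)=\Big(\frac{1-T_r(1-2t)}{2r^2t}\Big)^3=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^6
$$

is a polynomial of degree $3r-3$, with $0\le\mathcal K(t)\le\min\{1,(r^2t)^{-3}\}$ on $[0,1]$. If $t\le r^{-2}$, then $r\vartheta\le\pi/2$, so $\mathcal K(t)\ge(2/\pi)^6\ge1/16$. The probability density $\varphi$ on $[0,1]$ proportional to $\mathcal K$ therefore satisfies

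$$
\varphi(t)\le16r^2\min\{1,(r^2t)^{-3}\}.
$$

Let $Y\sim\varphi$ and $Z=1-(1-Y)^{1/b}$. Then $Y/b\le Z\le-\log(1-Y)/b$. Since $\varphi\le16r^2$,

$$
\Pr(Z\ge s_0)\ge\Pr\big(Y\ge1/(32r^2)\big)\ge\tfrac12 .
$$

On $[0,\frac12]$ we have $-\log(1-t)\le2t$, and on $[\frac12,1]$ we have $\varphi\le128/r^4$. Thus

$$
\mathbb E[-\log(1-Y)]\le\frac{32}{r^2}\int_0^\infty x\min\{1,x^{-3}\}\,dx+\frac{128}{r^4}\le\frac{176}{r^2},
$$

which gives $\mathbb EZ\le5632s_0$.

Finally, $\Pr(Z>s)=\Phi((1-s)^b)$, where $\Phi(z)=\int_{1-z}^1\varphi$. This is a polynomial of degree $k$ with $\Phi(0)=0$ and $|\Phi|\le1$ on $[0,1]$. We use Bernstein's classical inequality:

$$
\deg f\le\nu,\quad \sup_{[0,1]}|f|\le1,\quad |z|+|1-z|\le\cosh t,\quad t\ge0\quad\Longrightarrow\quad |f(z)|\le e^{\nu t}. \tag{4}
$$

On the unit circle $|z|+|1-z|\le3$, so $|\Phi|\le(3+\sqrt8)^k\le6^k$ there. Cauchy's estimate gives $W\le k6^k\le12^{3r}$. ∎

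### C.3 Proof of Proposition 4.4

**Validity.** We have $|X|\le W$. Given $S$, each of $I_0,J_0$ is uniform on $S$. Hence $|d_{S,i}|\le1/n$. The vector $d_S$ sums to zero, is supported on $S$, and uses only losses in $S$. So $P^{(r)}$ is a rule.

**Expected weights.** Unconditionally, the clients drawn in step 1 are independent and uniform on $[m]$. Indeed, their pattern of coincidences has the correct law, and given this pattern their distinct values form a uniform tuple of distinct clients.

Let $y_{ij}(\lambda)$ be $\lambda(\ell_i-\ell_j)$ clipped to $[-1,1]$, and define

$$
s(\lambda)=\frac1{m^2}\sum_{i,j}y_{ij}(\lambda)^2,\qquad h_i(\lambda)=\frac1m\sum_jy_{ij}(\lambda),\qquad
\Lambda=\sup\{\lambda\in[0,1/\tau]:s(\lambda)<Z\}.
$$

The function $s$ is continuous and nondecreasing, with $s(0)=0$. Therefore $s(\Lambda)=\min\{Z,s(1/\tau)\}$, and $\Pr(\Lambda>\lambda)=\Pr(Z>s(\lambda))$ for $\lambda<1/\tau$.

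Each factor $(1-\lambda^2\Delta_a^2)_+$ has mean $1-s(\lambda)$. By independence and Lemma 4.3, the integrand in step 2 has mean $\Pr(\Lambda>\lambda)$. Consequently,

$$
\mathbb E[X\mid I_0=i,J_0=j]=(\ell_i-\ell_j)\,\mathbb E\min\{\Lambda,|\ell_i-\ell_j|^{-1}\}=\mathbb E\,y_{ij}(\Lambda).
$$

Since $y_{ji}=-y_{ij}$, this gives

$$
g(\ell)=\frac{\mathbb E\,h(\Lambda)}{mW}. \tag{5}
$$

**Inflation.** Assume $N=\|\Pi\ell\|>0$. For every $v$,

$$
\langle h(\lambda),v\rangle=\frac1{2m}\sum_{i,j}y_{ij}(\lambda)(v_i-v_j),\qquad \sum_{i,j}(v_i-v_j)^2=2m\|\Pi v\|^2 . \tag{6}
$$

Cauchy–Schwarz gives $\|h(\lambda)\|\le\sqrt{ms(\lambda)/2}$.

No clipping occurs for $\lambda\le1/(\sqrt2N)$. In that range, $h(\lambda)=\lambda\Pi\ell$ and $ms(\lambda)=2\lambda^2N^2\le1$. By (6), $\langle h(\lambda),\ell\rangle$ is nondecreasing in $\lambda$. So for all $\lambda\ge0$,

$$
\langle h(\lambda),\ell\rangle\ge N\sqrt{\min\{1,ms(\lambda)\}/2}.
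$$

Put $s_*=\min\{s_0,s(1/\tau)\}>0$. Lemma 4.3 gives $\mathbb E\,s(\Lambda)\le C_0s_*$ and $\Pr(s(\Lambda)\ge s_*)\ge\frac12$. Hence

$$
\|\mathbb Eh(\Lambda)\|\le\sqrt{C_0ms_*/2},\qquad
\langle\mathbb Eh(\Lambda),\ell\rangle\ge\tfrac12N\sqrt{\min\{1,ms_*\}/2}.
$$

By (5), inequality (3) holds with $C=4C_0\max\{1,ms_0\}$. Since $b\ge n/(12r)$, we have $s_0\le3/(8nr)$, which proves the inflation bound.

**Efficiency.** Put $\Sigma=\sum_{a=1}^b\Delta_a^2$. Every product in step 2 contains the first $b$ factors, so the integrand has absolute value at most $We^{-\lambda^2\Sigma}$. Since $\int_0^\infty e^{-\lambda^2\Sigma}d\lambda\le\Sigma^{-1/2}$,

$$
X^2\le W^2\min\Big\{1,\frac{\Delta_0^2}\Sigma\Big\}\le\frac{2W^2\Delta_0^2}{\Delta_0^2+\Sigma},
$$

where $0/0=0$. Given $S$, the differences $\Delta_0,\dots,\Delta_b$ are exchangeable, so $\mathbb E[X^2\mid S]\le2W^2/b$. For a unit vector $v$, we also have $\mathbb E[(v_{I_0}-v_{J_0})^2\mid S]\le4/n$. Cauchy–Schwarz yields $H^2\le2/(bn)$.

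Now take $\ell=\tau\mathbf 1_T$ with $|T|=\lfloor m/2\rfloor$. There is no clipping for $\lambda\le1/\tau$, and $s(1/\tau)\ge4/9\ge s_0$. The vectors $h(\Lambda)$ all point in the direction $\Pi\ell$ and have norm $\sqrt{ms(\Lambda)/2}$. By (5), $D^2\ge s_0/(8mW^2)$. Using $\rho\le n/m$,

$$
\operatorname{eff}(P^{(r)})\ge\frac{bs_0}{16W^2}\ge\frac1{512\,r^2\,12^{6r}}\ge e^{-25r}.\qquad\blacksquare
$$

## Appendix D. Proof of Theorem 5.3

Fix a nontrivial rule and write $\Gamma=\Gamma(P)$. Given $\ell$ and a number $M$, let $\ell^T$ be obtained from $\ell$ by setting the entries in $T$ equal to $M$.

### D.1 Two lemmas

The first lemma says that small inflation forces outliers to receive a definite share of the reweighting.

**Lemma D.1.** *Suppose $\Gamma\le m$, $\|\ell\|_\infty\le R$ with $R>0$, and $M=10mR$. For every nonempty $T\ne[m]$,*

$$
\langle g(\ell^T),\mathbf 1_T\rangle\ge\frac{\|g(\ell^T)\|}{2\sqrt\Gamma}.
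$$

*Proof.* Write $\ell^T=M\mathbf 1_T+\zeta$, where $\|\zeta\|\le R\sqrt m\le M/(10\sqrt\Gamma)$. We have $\|\Pi\mathbf 1_T\|^2\ge\frac12$. With $g=g(\ell^T)$, inequality (3) and $\Gamma\ge1$ give

$$
M\langle g,\mathbf 1_T\rangle\ge\|g\|\Big(\frac M{\sqrt{2\Gamma}}-2\|\zeta\|\Big)\ge\frac{M\|g\|}{\sqrt\Gamma}\Big(\frac1{\sqrt2}-\frac15\Big).
$$

The last bracket exceeds $\frac12$. ∎

**Lemma D.2.** *Let $\nu\ge1$ and $L\ge1$. Let $f$ be a polynomial of degree at most $\nu$, with $|f|\le1$ on $[0,1]$ and $|f(z)|\le L(|z|+|1-z|)^\nu$ on $\mathbb C$. Put $r=\min\{\nu,\log(eL)\}$. Then $|f(z)|\le e^2$ for $|z|\le1/(4\nu r)$.*

*Proof.* Let $a=r/\nu\le1$ and $\mathcal E_t=\{z:|z|+|a-z|\le a\cosh t\}$. We claim that $|f|\le e^{2rt}$ on $\mathcal E_t$ for $0\le t\le1$.

If $r=\nu$, this follows from (4). Otherwise, on $\mathcal E_1$ we have $|z|+|1-z|\le a\cosh1+1-a\le1+a$, so $|f|\le Le^r\le e^{2r}$ there. The map $\xi\mapsto\frac a2\big(1-\frac{\xi+\xi^{-1}}2\big)$ sends the circle $|\xi|=e^t$ onto the boundary of $\mathcal E_t$, and the unit circle onto $[0,a]$. Hadamard's three-circles theorem and the maximum principle prove the claim.

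Take $t=1/r$. If $|z|\le a/(4r^2)=1/(4\nu r)$, then $|z|+|a-z|\le a(1+\frac1{2r^2})\le a\cosh(1/r)$, so $z\in\mathcal E_t$. ∎

### D.2 Part 1

Write $\varepsilon_P=\operatorname{eff}(P)$, $L=2/\varepsilon_P$ and $r=\min\{2n,\log(eL)\}$. We prove

$$
\Gamma\ge\frac m{10^4\,nr}. \tag{7}
$$

Together with $\Gamma\ge1$ and $r\le2\min\{n,\log(e/\varepsilon_P)\}$, this gives the lower bound. We may assume $\Gamma\le m$ and $m\ge2000nr$, since otherwise (7) is immediate.

Choose $\ell$ with $\|g(\ell)\|\ge D/2$, put $v=g(\ell)/\|g(\ell)\|$, and take $M$ as in Lemma D.1. Let $T$ contain each client independently with probability $p$. Define

$$
A(p)=\mathbb E\langle g(\ell^T),\mathbf 1_T\rangle,\qquad B(p)=\frac1D\,\mathbb E\langle g(\ell^T),v\rangle .
$$

The function $A$ measures the weight moved to the outliers, and $B$ measures how much of the original reweighting remains.

**Step 1: both are polynomials of controlled growth.** Since $d_S(\ell^T)$ depends only on $U=T\cap S$,

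$$
A(z)=\mathbb E_S\sum_{U\subseteq S}z^{|U|}(1-z)^{n-|U|}\langle d_S(\ell^U),\mathbf 1_U\rangle . \tag{8}
$$

The same formula holds for $B$, with $\Pi_Sv/D$ in place of $\mathbf 1_U$. Both have degree at most $n$, and $A(0)=0$. On $[0,1]$,

$$
|B(p)|\le1,\qquad |A(p)|\le D\,\mathbb E\sqrt{|T|}\le D\sqrt{mp}.
$$

For complex $z$, put $\sigma=|z|+|1-z|\ge1$. The absolute values of the weights $z^{|U|}(1-z)^{n-|U|}$ sum to $\sigma^n$. After multiplication by $|U|$ they sum to $n|z|\sigma^{n-1}$. Cauchy–Schwarz and (1) give

$$
|B(z)|\le\frac{H\sqrt\rho}D\,\sigma^n\le L\sigma^{2n},\qquad |A(z)|^2\le H^2n|z|\sigma^{2n-1}.
$$

Thus $f(z)=A(z)^2/(D^2mz)$ is a polynomial of degree less than $2n$, with $f(0)=0$ and $|f|\le1$ on $[0,1]$. Since $n/m\le2\rho$, it also satisfies $|f(z)|\le L\sigma^{2n}$.

**Step 2: a few outliers change little.** By Lemma D.2 with $\nu=2n$, both $f$ and $B$ are bounded by $e^2$ on the disc of radius $1/(8nr)$. Take $p=2/m$. The Schwarz lemma gives

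$$
A(p)^2=2D^2f(p)\le\frac{32e^2nr}m\,D^2,\qquad |B(p)-B(0)|\le(e^2+1)\frac{16nr}m\le0.072 . \tag{9}
$$

**Step 3: small inflation requires a large change.** We have $B(0)\ge\frac12$, $\Pr(T=\emptyset)\le e^{-2}$ and $\Pr(T=[m])\le0.001$. Hence

$$
\mathbb E\big[\|g(\ell^T)\|\,;\ T\ne\emptyset,[m]\big]\ge D\big(B(p)-e^{-2}B(0)-0.001\big)\ge D/3 .
$$

The sets $\emptyset$ and $[m]$ contribute zero to $A(p)$. So Lemma D.1 yields $A(p)\ge D/(6\sqrt\Gamma)$. Comparing with (9) gives $\Gamma\ge m/(1152e^2nr)$, which implies (7).

**Upper bound.** Let $r'=\lfloor\min\{n/6,\log(1/\varepsilon)/25\}\rfloor$. If $r'\ge1$, then $r'\ge\min\{n,\log(e/\varepsilon)\}/52$, and $P^{(r')}$ attains the claimed order by Proposition 4.4. If $r'=0$, then $\min\{n,\log(e/\varepsilon)\}\le26$, and $P^{\rm std}$ attains it by Proposition 4.2. ∎

### D.3 Part 2

Proposition 4.2 gives the upper bound. We show that a nontrivial monotone rule has $\Gamma\ge m/(350n)$. We may assume $n\le m/2$ and $\Gamma\le m$.

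Say that $v$ *follows* $\ell$ if $\ell_i<\ell_j$ implies $v_i\le v_j$. In that case monotonicity gives

$$
\langle d_S(\ell),v\rangle=\frac1n\sum_{i<j\in S}\big(P_{S,i}(\ell)-P_{S,j}(\ell)\big)(v_i-v_j)\ge0 . \tag{10}
$$

Let $D_+$ be the supremum of $\langle g(\ell),v\rangle$ over all $\ell$ and all $v$ following $\ell$ with $\|v\|\le1$. It is finite. It is positive because, for $v=\ell$, the sum in (10) is positive whenever $d_S(\ell)\ne0$. Choose such a pair with $\langle g(\ell),v\rangle\ge D_+/\sqrt2$, and take $M$ as in Lemma D.1.

Let $v^j$ be $v$ with its $j$-th entry replaced by $\max_iv_i$. Then $v^j$ follows $\ell^{\{j\}}$, and $\|v^j\|\le\sqrt2$. By (10), we may discard the cohorts containing $j$:

$$
\sqrt2\,\|g(\ell^{\{j\}})\|\ge\langle g(\ell^{\{j\}}),v^j\rangle\ge\mathbb E\big[\langle d_S(\ell),v\rangle\,;\ j\notin S\big].
$$

Summing over $j$ and applying Lemma D.1,

$$
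\sum_jg_j(\ell^{\{j\}})\ge\frac1{2\sqrt\Gamma}\cdot\frac{(m-n)D_+}2\ge\frac{mD_+}{8\sqrt\Gamma}.
$$

On the other hand, $\mathbf 1_T$ follows $\ell^T$. So $A(p)\le D_+\sqrt{mp}$, and every term of (8) is nonnegative on $[0,1]$. Keep only the terms with $|U|=1$, and take $p=1/(2n)$, for which $(1-p)^{n-1}\ge e^{-1/2}$. Then

$$
\sum_jg_j(\ell^{\{j\}})\le\frac{A(p)}{p(1-p)^{n-1}}\le D_+\sqrt{2emn}.
$$

The last two displays give $\Gamma\ge m/(128en)\ge m/(350n)$. ∎

### D.4 Part 3

The case $n=m$ follows from Proposition 4.2. Suppose that $n\le m-2$ and $\Gamma=1$. Choose $\ell,i,j$ with $g_i(\ell)\ne g_j(\ell)$, and put $O=[m]\setminus\{i,j\}$.

A cohort containing $i$ or $j$ misses some client of $O$, because $n-1<m-2$. Its contribution to the following alternating sum therefore cancels. All other cohorts contribute zero, so

$$
\sum_{T\subseteq O}(-1)^{|T|}\big(g_i(\ell^T)-g_j(\ell^T)\big)=0 .
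$$

For nonempty $T\subseteq O$ and large $M$, Proposition 4.1 makes $g(\ell^T)$ parallel to $\Pi\ell^T$. Hence

$$
|g_i(\ell^T)-g_j(\ell^T)|\le\frac{D\,|\ell_i-\ell_j|}{\|\Pi\ell^T\|}\longrightarrow0\qquad(M\to\infty).
$$

Only the term $T=\emptyset$ survives in the limit. This gives $g_i(\ell)=g_j(\ell)$, a contradiction. ∎

## Appendix E. Uniqueness, Stability and Range

### E.1 Existence and uniqueness of equilibria

For a probability vector $p$, let $x(p)$ minimize $\sum_ip_iF_i$. If the rule is continuous, then $p\mapsto q(F(x(p)))$ is a continuous self-map of the simplex. Brouwer's theorem gives an equilibrium.

If two distinct equilibria have loss vectors $\ell$ and $\ell'$, strong convexity gives $\langle q(\ell),\ell'-\ell\rangle>0$ and $\langle q(\ell'),\ell-\ell'\rangle>0$. So the equilibrium is unique whenever

$$
\langle g(\ell)-g(\ell'),\ell-\ell'\rangle\ge0\qquad\text{for all }\ell,\ell'.
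$$

This holds for $P^{\rm EBA}$ and $P^{\rm std}$ because each $d_S$ is the gradient of a convex function. For $P^{(r)}$, the KKT conditions show that $(y_{ij}(\Lambda))$ is the Euclidean projection of $((\ell_i-\ell_j)/\tau)$ onto the convex set $\{y:\|y\|_\infty\le1,\ \|y\|^2\le m^2Z\}$. Projections are monotone operators, so the inequality follows from (5) and (6).

### E.2 Proof of Remark 5.4

In the instance of Appendix A, add $\psi(x)=\delta(\sqrt{\delta^4+x^2}-\delta^2)$ to every loss, where $0<\delta\le1$. This function is smooth and convex, with $\psi(0)=\psi'(0)=0$, $|\psi'|\le\delta$ and $\psi''(0)=1/\delta$. The function $V$ is unchanged, the point $0$ remains an equilibrium, and $\bar x$ moves by at most $\delta$.

The expected gradient is $\psi'(x)+x-\langle q(F(x)),w\rangle$. For a locally Lipschitz rule, the last term is bounded near $0$ by a multiple of $|x|$ that does not depend on $\delta$. For small $\delta$, the expected gradient therefore has the sign of $x$ near $0$, and $V(0)>CV(\bar x)$ still holds. ∎

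### E.3 Proof of Remark 5.5

Let $R_j=(10m)^jR$ and $D_j=\sup_{\|\ell\|_\infty\le R_j}\|g(\ell)\|$. The hypothesis is $D_0^2\ge\varepsilon\rho H^2$, and (2) gives $D_j^2\le\rho H^2$. So some $j\le\log(1/\varepsilon)/\log(9/4)$ satisfies $D_{j+1}\le\frac32D_j$.

Choose $\ell$ with $\|\ell\|_\infty\le R_j$ and $\|g(\ell)\|\ge\frac34D_j\ge\frac12D_{j+1}$. Run the argument of Appendix D.2 with $M=R_{j+1}$, with $D_{j+1}$ in place of $D$, and with $\varepsilon$ in place of $\varepsilon_P$. It uses (3), and the upper bound on $\|g\|$, only at vectors $\ell^T$ whose entries have absolute value at most $R_{j+1}$. Proposition 4.1 turns a failure of (3) at such a vector into the required equilibrium. ∎
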